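# Convergence domains independent of the conditioning for a sixth order solver near folds and definite singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known local convergence theorem for a sixth order Jarratt-type family in Banach space needs an invertible derivative at the solution, and its convergence ball can collapse as that derivative becomes singular. We first weaken its hypotheses and tighten its error bounds. We then let the normalized derivative act on a complemented subspace $N$ as multiplication by any $\sigma\ge0$, assuming that the $N$-component of the operator has a homogeneous leading nonlinear term $H$. For explicit ranges of the free parameter, we obtain convergence domains independent of $\sigma$. The domain is a cone at a fold. It is a full ball if $H'$ is uniformly positive definite on $N$ and, when $\sigma>0$, $H$ is odd and radial on $N$ and has degree at most three. For $\sigma=0$, under Dini and directional regularity conditions, we find the exact linear rate for null spaces of any dimension. Only the first Fréchet derivative is used.

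2020 *Mathematics Subject Classification*: 65J15, 65H10, 47J25.

*Key words and phrases*: Banach space, local convergence, Jarratt-type method, singular solution, ill-conditioned equation.

## 1. Introduction

Let $\mathcal E_1,\mathcal E_2$ be Banach spaces, regarded as real, and let $\Omega\subset\mathcal E_1$ be open. We wish to approximate a solution $x_*$ of

$$F(x)=0,\tag{1.1}$$

where $F:\Omega\to\mathcal E_2$ is continuously Fréchet differentiable. We consider the sixth order family of [4],

$$\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\big[\tfrac58I+\tfrac38(F'(y_n)^{-1}F'(x_n))^2\big]F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-(b_2F'(x_n)+b_3F'(y_n))^{-1}(F'(x_n)+b_1F'(y_n))F'(x_n)^{-1}F(z_n),
\end{aligned}\tag{1.2}$$

where $b_1\ne-1$ is free, $b_3=(5b_1+3)/2$ and $b_2=b_1-b_3+1$. Argyros and George [1, Theorem 2.1] obtained a convergence ball for (1.2) from three majorant conditions on $F'$. (The second substep is printed there with $F(y_n)$, but their proof uses $F(x_n)$.) Analyses of this kind for sixth order schemes continue in [2, 13], and the order of Jarratt-type methods is established with three derivatives in [3].

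Every estimate in [1] is measured against $F'(x_*)^{-1}$. To see what this costs, let $\mathcal E_1=\mathcal E_2=\mathbb R$ and

$$F(x)=\sigma x+x^3,\qquad\sigma\ge0.$$

The radius in [1] is at most $\sqrt{\sigma/3}$, and for $\sigma=0$ the theorem does not apply. Yet Lemma 2.2(b) below gives $|x_{n+1}|\le\frac23|x_n|$ for all $x_0\ne0$ and all $\sigma\ge0$ when $-1<b_1\le-1/3$.

We show that such uniformity persists for operator equations. Theorem 2.1 is an elementary sharpening of the theorem of [1]. The main results drop the invertibility of $F'(x_*)$. Instead, a number $\sigma\ge0$ measures $F'(x_*)$ on a subspace $N$, and a homogeneous map $H$ describes the leading nonlinear term in that component.

- Theorem 2.5 gives a convergence ball independent of $\sigma$ when $H'$ is uniformly positive definite on $N$ and $-3/5\le b_1\le-1/3$. This parameter range cannot be enlarged. For $\sigma>0$, $H$ must also be odd and radial on $N$, of degree at most three.
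- Theorem 2.6 treats $\sigma=0$ without definiteness, for any $\dim N$. Under a Dini condition, the error from suitable directions is asymptotically geometric with an explicit ratio $\lambda$, provided $0<|\lambda|<1$.
- Theorem 2.7 gives a convergence cone independent of $\sigma$ at a fold, for $-1<b_1\le3$. In finite dimension and for quadratic $H$, the basin of $x_*$ fills asymptotically at least half of a small ball of radius much larger than $\sigma$. One half is best possible.

The closest earlier work concerns Newton's method. Convergence in cones about the null space goes back to Reddien [12] and Decker and Kelley [5]. Starlike domains of density one, and the observation that the first step lands near the null space, are due to Griewank [8]. See [9] for perturbed Newton methods, [11] for Broyden's method, and [10] for a modified, superlinear scheme. The idea of enlarging the convergence domain at a nearly singular root is due to Decker and Kelley [6]. We use these ideas together with affine invariance [7]. We know of no corresponding results for (1.2), whose later substeps are not small perturbations of a Newton step near a singular solution.

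Section 2 contains the analysis and Section 3 the examples.

## 2. Local convergence analysis

Write $S(x,r)$ and $\bar S(x,r)$ for open and closed balls, and put $\beta=\frac52-\frac1{1+b_1}$. For a step from $x$, with intermediate points $y,z$, let

$$A=F'(x),\qquad B=F'(y),\qquad C=(1-\beta)A+\beta B.$$

Since $b_2A+b_3B=(1+b_1)C$ and $A+b_1B=(1+b_1)(C+\frac32(A-B))$, the new iterate is

$$M_F(x)=z-\big[I+\tfrac32C^{-1}(A-B)\big]A^{-1}F(z).\tag{2.1}$$

The iteration stops if it reaches $x_*$.

Throughout, $w_0:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, $w_0(0)=0$, and $\bar w_0(t)=\int_0^1w_0(\theta t)\,d\theta$. Let $r>0$, and let $\bar w,\bar v$ be continuous, nonnegative and nondecreasing on $[0,r)$, with $\bar w(0)=0$. Define functions of $t$ by

$$a=w_0(t),\quad q_1=\frac13+\frac{2\bar w(t)}{3(1-a)},\quad b=w_0(q_1t),\quad p=|1-\beta|a+|\beta|b,$$

$$q_2=\frac{\bar w(t)}{1-a}+\frac{3(a+b)(2-a-b)\bar v(t)}{8(1-a)(1-b)^2},\qquad
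q_3=\frac{q_2}{1-a}\Big[a+\bar w_0(q_2t)+\frac{3(a+b)\bar v(q_2t)}{2(1-p)}\Big].$$

For a regular solution we use *conditions* (A), in which $t=\|x-x_*\|$:

(A₁) $F(x_*)=0$, $S(x_*,r)\subset\Omega$, and $\Gamma=F'(x_*)^{-1}$ exists.

(A₂) $\|\Gamma F'(x)-I\|\le w_0(t)$ on $\Omega$.

(A₃) $\|\Gamma(F'(x)(x-x_*)-F(x))\|\le\bar w(t)t$ and $\|\Gamma F(x)\|\le\bar v(t)t$ on $S(x_*,r)$.

(A₄) The functions $a,q_1,q_2,p,q_3$ are less than $1$ on $[0,r)$.

By (A₂), condition (A₃) always holds with $\bar w=w_0+\bar w_0$ and $\bar v=1+\bar w_0$. Thus the center condition alone yields a convergence ball.

**Theorem 2.1.** *Under conditions* (A), *method* (1.2) *is well defined and converges to $x_*$ for every $x_0\in S(x_*,r)$. With $e_n=\|x_n-x_*\|$,*

$$\|y_n-x_*\|\le q_1(e_n)e_n,\qquad\|z_n-x_*\|\le q_2(e_n)e_n,\qquad e_{n+1}\le q_3(e_n)e_n.$$

*Proof.* Replace $F$ by $\Gamma F$ and take $x_*=0$. A step from $x$ satisfies

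$$\begin{aligned}
y&=\tfrac13x+\tfrac23A^{-1}(Ax-F(x)),\\
z&=A^{-1}(Ax-F(x))-\tfrac38B^{-1}(A-B)(A^{-1}+B^{-1})F(x),\\
M_F(x)&=A^{-1}\big((A-I)z+z-F(z)\big)-\tfrac32C^{-1}(A-B)A^{-1}F(z).
\end{aligned}$$

The Banach lemma gives $\|A^{-1}\|\le1/(1-a)$, hence the bound for $y$. It then gives $\|B^{-1}\|\le1/(1-b)$ and $\|C^{-1}\|\le1/(1-p)$. Also $\|A-B\|\le a+b$ and $\|z-F(z)\|\le\bar w_0(\|z\|)\|z\|$. The other two bounds follow. Since $\max_{[0,e_0]}q_3<1$, induction completes the proof. ∎

To dispense with $\Gamma$ we need further real functions. Let $m>1$, $\alpha=m-1$, $s\in[0,1]$, and

$$f_s(t)=(1-s)t+s|t|^\alpha t/m.$$

One step of (1.2) for $f_s$ from the point $1$ produces the points $\eta,\zeta,\lambda$, where

$$\begin{gathered}
u=1-\frac{s\alpha}m,\qquad\eta=1-\frac23u,\qquad\mu=1-s+s\eta^\alpha,\qquad\zeta=1-\frac u8(5+3\mu^{-2}),\\
W=1+\frac{3(1-\mu)}{2(1-\beta(1-\mu))},\qquad\lambda=\zeta-Wf_s(\zeta).
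\end{gathered}\tag{2.2}$$

These are functions of $s$, with $\frac13\le\eta<1$ and $0<\mu\le1$. The function $\lambda$ is defined and continuous wherever $\beta(1-\mu)\ne1$.

**Lemma 2.2.**

(a) *We have $\zeta(1)>0$. If $\beta\le1$, then $0<\lambda(1)<1-1/m$.*

(b) *If $m\le3$ and $\beta\le1$, then $|\lambda(s)|\le2/3$ on $[0,1]$.*

(c) *If $m=2$ and $\beta\le9/4$, then $0<\lambda(s)\le\zeta(s)\le17/64$ on $(0,1]$.*

*Proof.* Note that $1\le W\le\frac3{2\mu}-\frac12$ when $\beta\le1$.

(a) At $s=1$ we have $\mu^{-1}=(1+\frac2{3\alpha+1})^\alpha$. The inequalities $\frac{2x}{2+x}\le\ln(1+x)\le\frac x{\sqrt{1+x}}$ for $x\ge0$ give

$$\ln\mu^{-2}\le\frac{4\alpha}{\sqrt{(3\alpha+1)(3\alpha+3)}}<\frac{8\alpha}{3+4\alpha}\le\ln\Big(1+\frac{8\alpha}3\Big).$$

Hence $0<\zeta<\alpha/m$ and $\mu^{-1}<1+4\alpha/3$. For $\beta\le1$ we get $W<1+2\alpha$, whereas

$$\zeta^{-\alpha}>(1+1/\alpha)^\alpha\ge e^{\alpha/m}\ge(1+2\alpha)/m.$$

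Thus $\lambda=\zeta(1-W\zeta^\alpha/m)\in(0,\zeta)$.

(b) Put $\ell=\ln(1/\eta)<2$. We use $1-e^{-x}\le2x/(2+x)$, the monotonicity of $(1+\alpha)/(2+\alpha\ell)$ in $\alpha\le2$ for fixed $\ell$, and $1+\ell\le1/\eta$. They give

$$1-\mu=s(1-\eta^\alpha)\le(1-u)\frac{2(1+\alpha)\ell}{2+\alpha\ell}\le(1-u)\frac{3\ell}{1+\ell}\le2u(1-u).$$

So $\mu\ge1-2u+2u^2\ge\max\{\frac12,\frac45u\}$, and therefore $-\frac9{16}\le\zeta\le1-u\le\frac23$. Now $f_s(\zeta)=\chi\zeta$ with $0\le\chi\le u$, and $0\le W\chi\le\frac{3u}{2\mu}\le\frac{15}8$. Hence $|\lambda|\le|\zeta|\le\frac23$.

(c) With $\nu=1-s$, formulas (2.2) become

$$u=\frac{1+\nu}2,\qquad\mu=\frac{2+\nu^2}3,\qquad\zeta=\frac{s^3(17+4\nu+5\nu^2)}{16(2+\nu^2)^2}.$$

Since $s(17+4\nu+5\nu^2)\le17$, we have $0<\zeta\le\frac{17}{64}s^2$. For $\beta\le9/4$ we also have $1\le W\le(3+\nu^2)/(1+3\nu^2)$. Consequently

$$1\ge\frac\lambda\zeta=1-W\Big(\nu+\frac{s\zeta}2\Big)\ge\frac{s^3-2s\zeta}{1+3\nu^2}>0.\qquad∎$$

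The main results use *conditions* (B):

(B₁) $F(x_*)=0$ and $S(x_*,\rho)\subset\Omega$ for some $\rho>0$.

(B₂) $P$ is a bounded projection in $\mathcal E_1$ with range $N$, and $Q=I-P$. The map $H:\mathcal E_1\to N$ is continuously differentiable and positively homogeneous of degree $m>1$. A number $L\ge1$ bounds $\|P\|$, $\|Q\|$, and the norm and Lipschitz constant of $H'$ on the unit sphere.

(B₃) There are an isomorphism $T:\mathcal E_1\to\mathcal E_2$ and a number $\sigma\ge0$ such that, for $\|h\|<\rho$,

$$\begin{aligned}
\|QT^{-1}F'(x_*+h)-Q\|&\le w_0(\|h\|),\\
\|PT^{-1}F'(x_*+h)-\sigma P-H'(h)\|&\le w_0(\|h\|)(\sigma+\|h\|^\alpha).
\end{aligned}$$

Thus $T^{-1}F'(x_*)=Q+\sigma P$. For $P=0$, condition (B₃) is the center condition (A₂) on $S(x_*,\rho)$. For $\sigma=0$, the null space of $F'(x_*)$ is $N$.

We compare $F$ with the model operators

$$\Phi_s(h)=Qh+(1-s)Ph+sH(h),\qquad s\in[0,1],$$

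and write $\Psi_s=M_{\Phi_s}$. Each operator $A,B,C$ in a step for $\Phi_s$ has the form $Q+D$ with $D:\mathcal E_1\to N$. It is invertible exactly when $D|_N$ is an automorphism of $N$, and then

$$(Q+D)^{-1}=Q+(D|_N)^{-1}(P-DQ).\tag{2.3}$$

Call $v\in N\setminus\{0\}$ *regular* if $H'(v)|_N$ and $H'(-v)|_N$ are automorphisms of $N$. Let $\mathcal D$ be the set of $d\in\mathcal E_1$ for which $\Psi_1(d)$ is defined and regular.

**Lemma 2.3.** *Consider a step for $\Phi_s$ from $d\neq0$. The formulas in* (a) *and* (b) *hold whenever their left sides are defined.*

(a) *$Qy=Qd/3$ and $Q\Psi_s(d)=0$.*

(b) *Suppose that, for some $s'\in[0,1]$, we have $\Phi_s(td)=f_{s'}(t)Ad$ for all $t>0$ and for $t=\zeta(s')$. Then $y=\eta(s')d$ and $\Psi_s(d)=\lambda(s')d$.*

(c) *If $\lambda(1)$ is defined and $v$ is regular, then $\Psi_1(v)$ is defined and equals $\lambda(1)v$.*

(d) *Suppose that $\lambda(1)$ is defined and nonzero, $H$ is a polynomial, $\dim N<\infty$, and a regular vector exists. Then $\mathcal D$ is dense. If $\dim\mathcal E_1<\infty$, its complement has measure zero.*

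*Proof.* (a) We have $Q\Phi_s=Q$, and $QX=Q$ for $X=A,B,C$ and their inverses. Applying $Q$ to the substeps gives $Qy=Qd/3$, $Qz=0$ and $Q\Psi_s(d)=0$.

(b) Differentiation gives $\Phi_s'(td)d=f_{s'}'(t)Ad$ for $t>0$. With (2.2) evaluated at $s'$, we obtain successively

$$A^{-1}\Phi_s(d)=ud,\quad y=\eta d,\quad Bd=\mu Ad,\quad Cd=(1-\beta(1-\mu))Ad,\quad z=\zeta d.$$

Now use (2.1).

(c) By Euler's identity, $\Phi_1(tv)=t^mH'(v)v/m$ for $t>0$. Since $\zeta(1)>0$, part (b) applies with $s'=1$. On $N$, the operators $B$ and $C$ are nonzero multiples of $H'(v)$, so the step is defined.

(d) Every finite-dimensional subspace $E\supset N$ is invariant under $\Phi_1$. By (2.3) and Cramer's rule, the determinants on $N$ of $A$, $B$, $C$ and $H'(\pm\Psi_1(d))$ are, successively, rational functions of $d\in E$. By (c), they are defined and nonzero at a regular vector. Hence $E\setminus\mathcal D$ lies in the zero set of a nonzero polynomial. ∎

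Call $d$ *$K$-admissible for $\Phi_s$* if $\Psi_s(d)$ is defined and the numbers

$$\|A^{-1}\|,\quad\|B^{-1}\|,\quad\|C^{-1}\|,\quad\|d\|,\quad\|d\|^{-1},\quad\|y\|^{-1}$$

are at most $K$.

**Lemma 2.4.** *For each $K$ there are $R\ge1$, $\delta\in(0,\frac12]$ and $c>0$, depending only on $K,L,m,b_1$, with the following property. Let $d$ be $K$-admissible for $\Phi_s$, and let $d_1,d_2\in\bar S(d,\delta)$. Let $G$ be continuously differentiable on $S(0,R)$, with $G(0)=0$ and $\|G'-\Phi_s'\|\le\epsilon\le\delta$ there. Then $d_2$ is $2K$-admissible, the steps $M_G(d_1)$ and $\Psi_s(d_2)$ are defined with all their points in $S(0,R)$, and*

$$\|M_G(d_1)-\Psi_s(d_2)\|\le c(\epsilon+\|d_1-d_2\|).$$

*Proof.* Since $H'(h)=\|h\|^\alpha H'(h/\|h\|)$, the maps $\Phi_s'$ are bounded on balls and Lipschitz on shells $0<r_1\le\|h\|\le r_2$, uniformly in $s$. The points $d,y,z,\Psi_s(d)$ are bounded in terms of $K,L,m,b_1$. Let $R$ exceed this bound by $1$.

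First take $d_2=d$. Put $\Delta=\epsilon+\|d_1-d\|$, and mark the quantities of the step for $G$ by a tilde. All $O$-constants depend only on $K,L,m,b_1$.

We have $\|G-\Phi_s\|\le R\epsilon$ on $S(0,R)$, so $G(d_1)-\Phi_s(d)$ and $\tilde A-A$ are $O(\Delta)$. For small $\delta$, the Banach lemma gives $\tilde A^{-1}-A^{-1}=O(\Delta)$, and hence $\tilde y-y=O(\Delta)$. In particular $1/(2K)\le\|\tilde y\|<R$. Therefore $\tilde B-B$, $\tilde C-C$ and the differences of the inverses are $O(\Delta)$. It follows in turn that $\tilde z-z$, $G(\tilde z)-\Phi_s(z)$ and $M_G(d_1)-\Psi_s(d)$ are $O(\Delta)$.

For $G=\Phi_s$, these estimates show that every $d_2$ near $d$ is $2K$-admissible. Apply the case already proved with $d_2,2K$ in place of $d,K$, enlarging $R$ and decreasing $\delta$. ∎

The link between $F$ and the models is a rescaling. For $\tau>0$ put

$$F_\tau(h)=\frac1\tau\Big(Q+\frac P{\sigma+\tau^\alpha}\Big)T^{-1}F(x_*+\tau h),\qquad s(\tau)=\frac{\tau^\alpha}{\sigma+\tau^\alpha}.$$

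Method (1.2) is unchanged when $F$ is multiplied by an isomorphism, and it commutes with affine changes of the variable. Hence

$$M_F(x_*+\tau d)=x_*+\tau M_{F_\tau}(d).\tag{2.4}$$

Moreover, $\Phi_{s(\tau)}'(h)=Q+(\sigma P+H'(\tau h))/(\sigma+\tau^\alpha)$. For $R\tau\le\rho$, condition (B₃) therefore yields

$$\|F_\tau'-\Phi_{s(\tau)}'\|\le\epsilon(\tau):=(1+R^\alpha)w_0(R\tau)\quad\text{on }S(0,R).\tag{2.5}$$

The right side does not involve $\sigma$. This is what makes the following radius uniform.

**Theorem 2.5.** *Assume conditions* (B) *and $-\frac35\le b_1\le-\frac13$. Suppose that the norm of $N$ comes from a scalar product, and that*

$$\langle H'(h)v,v\rangle\ge L^{-1}\|h\|^\alpha\|v\|^2\qquad(h\in\mathcal E_1,\ v\in N).\tag{2.6}$$

*If $\sigma>0$, suppose also that $m\le3$ and that $H|_N$ is odd and radial, the latter meaning $H(v)\in\mathbb Rv$ for $v\in N$. Put $\Lambda=\max\{\frac23,1-\frac1m\}$ and $\varsigma=(1+\Lambda)/2$.*

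*Then there are $r,c>0$, depending only on $m,L,\rho,w_0,b_1$, such that for every $x_0\in S(x_*,r)$ method* (1.2) *is well defined and*

$$\|x_n-x_*\|\le c\,\varsigma^n\|x_0-x_*\|.$$

*Moreover, $x_*$ is the only solution of* (1.1) *in $S(x_*,r)$.*

*Proof.* The condition on $b_1$ means $0\le\beta\le1$. Constants denoted by $c$ depend only on the listed data. Let $s=s(\tau)$, so that $s=1$ if $\sigma=0$.

Let $v\in N\setminus\{0\}$. If $\sigma=0$, then $v$ is regular by (2.6) and the Lax–Milgram lemma, and Lemma 2.3(b), (c) apply with $s'=1$. If $\sigma>0$, then $H(tv)=\gamma|t|^\alpha tv/m$ for all real $t$, where $\gamma>0$ by (2.6). Lemma 2.3(b) then applies with $s'=s\gamma/(1-s+s\gamma)$. The step is defined, because $y\ne0$ and so $A,B,C$ are coercive on $N$. In both cases Lemma 2.2 gives

$$\|y(v)\|\ge\|v\|/3,\qquad\|\Psi_s(v)\|\le\Lambda\|v\|,\tag{2.7}$$

where $y(\cdot)$ denotes the first substep for $\Phi_s$.

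Next we show that all unit vectors are $K$-admissible for one $K$. For $\frac12\le\|d\|\le\frac32$, the operator $A|_N=(1-s)I+sH'(d)|_N$ has coercivity constant at least $2^{-\alpha}/L$. By (2.3), $\|A^{-1}\|\le c$. Thus $y(\cdot)$ is bounded and Lipschitz on this shell, uniformly in $s$.

Let $\|d\|=1$. Lemma 2.3(a) gives $\|y(d)\|\ge\|Qd\|/(3L)$. If $\|Qd\|\le\frac12$, comparison with $y(Pd)$ also gives $\|y(d)\|\ge\frac16-c\|Qd\|$. So $\|y(d)\|$ has a uniform positive lower bound. Hence $B|_N$ is uniformly coercive, and so is the convex combination $C|_N$. Formula (2.3) proves admissibility.

Take $R,\delta$ from Lemma 2.4. For unit vectors $d$ we have

$$\|\Psi_s(d)\|\le\Lambda+c\|Qd\|.\tag{2.8}$$

Indeed, if $\|Qd\|\le\delta$, compare $\Psi_s(d)$ with $\Psi_s(Pd)$ and use (2.7). Otherwise $\|\Psi_s(d)\|\le R\le R\|Qd\|/\delta$.

Put $e_n=\|x_n-x_*\|$ and $k_n=\|Q(x_n-x_*)\|$. Apply (2.4), (2.5) and Lemma 2.4 with $\tau=e_n$. By (2.8) and Lemma 2.3(a), there are uniform $r_0,c_1>0$ such that, for $0<e_n\le r_0$, the step is defined and

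$$e_{n+1}\le(\Lambda+c_1\epsilon(r_0))e_n+c_1k_n,\qquad k_{n+1}\le c_1\epsilon(r_0)e_n.$$

Decrease $r_0$ until $\Lambda+(c_1+c_1^2/\varsigma)\epsilon(r_0)\le\varsigma$. Then $E_n=e_n+c_1k_n/\varsigma$ satisfies $E_{n+1}\le\varsigma E_n$. Since $e_n\le E_n$ and $E_0\le(1+c_1L/\varsigma)e_0$, induction proves the estimate with $r=r_0/(1+c_1L/\varsigma)$.

Any other solution in $S(x_*,r)$ would be a fixed point of $M_F$, contrary to this estimate. ∎

At a singular solution, definiteness can be dropped if some starting directions are excluded.

**Theorem 2.6.** *Assume conditions* (B) *with $\sigma=0$, $N\ne\{0\}$ and $\int_0^1w_0(t)t^{-1}dt<\infty$. Suppose that $\lambda=\lambda(1)$ is defined and $0<|\lambda|<1$. Then every $d\in\mathcal D$ has a number $\delta_d>0$ such that, for*

$$x_0=x_*+\tau d',\qquad0<\tau<\delta_d,\qquad\|d'-d\|<\delta_d,$$

*method* (1.2) *is well defined and $\lambda^{-n}(x_n-x_*)$ converges to a regular vector. In particular, $x_n\to x_*$ and $\|x_{n+1}-x_*\|/\|x_n-x_*\|\to|\lambda|$.*

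*Proof.* Let $v=\Psi_1(d)$. The model steps from $d$ and $\pm v$ are defined. Their points $y$ are nonzero, as is $d$, because $\Phi_1'(0)=Q$ is not invertible. By Lemma 2.4, there are $K$ and a ball $V=\bar S(v,\delta_1)$ such that $d$ and all points of $\pm V$ are $K$-admissible for $\Phi_1$. In particular, the points of $V\cap N$ are regular. Take $R,\delta$ for this $K$.

For $n\ge1$ put

$$h_n=\lambda^{1-n}(x_n-x_*)/\tau,\qquad\tau_n=|\lambda|^{n-1}\tau,\qquad\epsilon_n=\epsilon(\tau_n).$$

For small $\delta_d$, Lemma 2.4 gives $\|h_1-v\|\le c(\epsilon_1+\|d'-d\|)$. Since $Qv=0$, a bound of the same form holds for $\|Qh_1\|$.

Suppose that $\|h_n-v\|\le\min\{\delta,\delta_1\}/L$. Then $h_n,Ph_n\in V$ and $\|Qh_n\|\le\delta$. By (2.4), $\pm\lambda h_{n+1}=M_{F_{\tau_n}}(\pm h_n)$, with the sign of $\lambda^{n-1}$. Compare this point with $\Psi_1(\pm h_n)\in N$ and with $\Psi_1(\pm Ph_n)=\pm\lambda Ph_n$. Lemma 2.4 yields

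$$\|Qh_{n+1}\|\le c\epsilon_n,\qquad\|h_{n+1}-h_n\|\le c(\epsilon_n+\|Qh_n\|),\tag{2.9}$$

with $c$ independent of $n,\tau,d'$. As $w_0$ is nondecreasing,

$$\sum_{n\ge1}\epsilon_n\le\frac{1+R^\alpha}{\ln(1/|\lambda|)}\int_0^{R\tau/|\lambda|}\frac{w_0(t)}t\,dt,$$

and the right side tends to $0$ with $\tau$.

Summing (2.9) gives $\|h_{n+1}-v\|\le c'(\|d'-d\|+\sum_j\epsilon_j)$. For small $\delta_d$ this closes the induction. By (2.9) again, $(h_n)$ converges to a point of $V\cap N$. Nonzero multiples of that point are regular. ∎

We turn to the fold, for which (2.6) fails when $H$ is a quadratic polynomial.

**Theorem 2.7.** *Assume conditions* (B) *with $m=2$, $N=\mathbb R\phi$, $H(\phi)=\phi/2$ and $0<\|\phi\|\le L$. Let $-1<b_1\le3$.*

(a) *There are $r,\theta,c>0$, depending only on $L,\rho,w_0,b_1$, such that for every $x_0$ in*

$$U=\{x_*+t\phi+\xi:\ 0<t<r,\ P\xi=0,\ \|\xi\|<\theta t\}$$

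*method* (1.2) *is well defined and $\|x_n-x_*\|\le c\,3^{-n}\|x_0-x_*\|$.*

(b) *Suppose also that $\dim\mathcal E_1<\infty$ and $H$ is a quadratic polynomial. For every $\varepsilon>0$ there is $\kappa_\varepsilon>0$, depending only on $\varepsilon,\mathcal E_1,P,H$ and the data in* (a), *with the following property. If $\sigma/\kappa_\varepsilon<\tau<\kappa_\varepsilon$, then the starting points from which* (1.2) *converges to $x_*$ fill at least the fraction $\frac12-\varepsilon$ of the volume of $S(x_*,\tau)$.*

*Proof.* (a) Here $\beta\le9/4$. Euler's identity gives $H'(\phi)\phi=\phi$, so $\|\phi\|\ge1/L$.

For $\Phi_0=I$, all unit vectors are $3$-admissible and $\Psi_0=0$. If $\sigma>0$, then (2.5) gives $\|F_\tau'-I\|\le\epsilon(\tau)+c\tau/\sigma$ on $S(0,R)$. By Lemma 2.4, there is a uniform $\kappa>0$ such that

$$\|M_F(x)-x_*\|\le\tfrac13\|x-x_*\|\quad\text{if }0<\|x-x_*\|\le\kappa\min\{1,\sigma\}.\tag{2.10}$$

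For $\sigma=0$ this statement is vacuous.

In the step for $\Phi_s$ from $\phi$, we have $y=\eta(s)\phi$, and $A,B,C$ act on $N$ as the numbers

$$1,\qquad\mu(s)\ge\tfrac23,\qquad1-\beta(1-\mu(s))\ge\tfrac14.$$

Thus $\phi$ is $K$-admissible with $K$ independent of $s$. By Lemmas 2.2(c) and 2.3(b), $\Psi_s(\phi)=\lambda(s)\phi$.

Require $\theta\le1/(2L)$ and $2Lr\le\kappa$. For $x=x_*+t\phi+\xi\in U$ we then have

$$t/(2L)\le\|x-x_*\|\le2Lt.\tag{2.11}$$

If (2.10) does not cover $x$, then $2Lt>\kappa\sigma$. Hence $s(t)\ge s_1:=\kappa/(2L+\kappa)$. By Lemma 2.2(c), $\lambda_1=\min_{[s_1,1]}\lambda$ is positive.

Apply Lemma 2.4 with $G=F_t$, $d=\phi$ and $d_1=\phi+\xi/t$, first for $d_2=\phi$ and then for $d_2=d_1$. For small $\theta,r$ we get $M_F(x)=x_*+t_+\phi+\xi_+$, where $P\xi_+=0$ and

$$|t_+-\lambda(s(t))t|\le c(\theta+\epsilon(r))t,\qquad\|\xi_+\|\le c\epsilon(r)t.$$

Since $17/64<1/3$, we can choose first $\theta$ and then $r$ so that $\lambda_1t/2\le t_+\le t/3$ and $\|\xi_+\|<\theta t_+$.

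The iterates therefore stay in $U$, with $t$ divided by at least $3$ at each step, unless and until (2.10) applies. From then on, (2.10) applies at every step. Together with (2.11), this proves (a).

(b) Affine invariance shows that $\Psi_1$ is odd, since $\Phi_1(-h)=(P-Q)\Phi_1(h)$. By Lemma 2.3(d), the open set

$$\mathcal D_+=\{d:\Psi_1(d)\text{ is a positive multiple of }\phi\}$$

fills exactly half of $S(0,1)$. Choose a compact subset of $\mathcal D_+\cap S(0,1)$ that fills at least the fraction $\frac12-\varepsilon$ of $S(0,1)$. For some $K$, each of its points $d$ is $K$-admissible for $\Phi_1$, and $\Psi_1(d)=t(d)\phi$ with $1/K\le t(d)\le K$.

Since $1-s(\tau)\le\sigma/\tau$, estimate (2.5) and Lemma 2.4 give, uniformly in these $d$,

$$M_F(x_*+\tau d)=x_*+\tau\big(t(d)\phi+O(\epsilon(\tau)+\sigma/\tau)\big).$$

This point lies in $U$ when $\tau$ and $\sigma/\tau$ are small. Now apply (a). ∎

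**Remark 2.8.** (a) Theorem 2.1 contains the convergence statements of [1, Theorem 2.1]. The majorants $w,v$ used there give (A₃) with $\bar w(t)=\int_0^1w(\theta t)\,d\theta$ and $\bar v(t)=\int_0^1v(\theta t)\,d\theta$, and necessarily $v\ge1$. Take the functions $g_j$ of [1] in the form that its proof yields, correcting misprints. Then

$$g_1=\frac{\bar w+\bar v/3}{1-a}\ge q_1.$$

In $g_2$, our factor $2-a-b$ is replaced by $v(t)+v(g_1t)\ge2$. In $g_3$, our term $a+\bar w_0(q_2t)$ is replaced by a term at least $a+w_0(g_2t)$, while $|b_2-1|/|b_2+b_3|=3/2$. Hence $q_j\le g_j$, and the radius of [1] satisfies (A₄). The uniqueness argument of [1] uses only the center condition and is unaffected.

(b) Suppose that $F''$ is Lipschitz near $x_*$ and $T^{-1}F'(x_*)=Q+\sigma P$. Then (B) holds with $m=2$, $H(h)=\frac12PT^{-1}F''(x_*)(h,h)$ and $w_0$ linear.

In Euclidean space, let $\sigma$ be the smallest singular value of $F'(x_*)$, and suppose that the others are positive. Let $P$ be the orthogonal projection onto its right singular vector, and obtain $T$ from $F'(x_*)$ by replacing $\sigma$ with $1$. If $H|_N\ne0$, the cone in Theorem 2.7 is controlled by the *second* smallest singular value, the bounds on $F''$, and a lower bound for $H|_N$.

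(c) The parameter range in Theorem 2.5 is exact. In the Euclidean plane take

$$F(t,\xi)=(t^3/3+t\xi^2+k\xi^3,\ \xi),$$

with $N$ the first axis, $T=I$ and $\sigma=0$. Conditions (B) and (2.6) hold for every $k$. In the step from $(t,1)$ we have $y=(y_1,\frac13)$, where $y_1$ is a nonconstant affine function of $k$. If $\beta\notin[0,1]$, then $1-1/\beta>0$, and we can choose $t,k$ with

$$y_1^2+\tfrac19=(1-1/\beta)(t^2+1).$$

Then $C$ is singular. By homogeneity, the method breaks down at every positive multiple of $(t,1)$.

(d) Some bound on $m$ is needed in Theorem 2.5 when $\sigma>0$, although we do not claim that $3$ is optimal. For $F(x)=\sigma x+x^{101}/101$ we have $M_F(x)=\lambda(s(|x|))x$. At $s=0.95$, formulas (2.2) give $u>0.059$, $\mu<0.07$ and $\zeta<-3$. Hence $\lambda>3$ for $0\le\beta\le1$. Since $\lambda(0)=0$, the equation $\lambda(s)=1$ has a root in $(0,0.95)$. The method thus has a spurious fixed point at a constant multiple of $\sigma^{1/100}$.

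(e) The fraction $\frac12$ in Theorem 2.7 is optimal. For $F(x)=\sigma x+x^2/2$ with $\sigma>0$, Lemma 2.2(c) and symmetry show that every $x_0<-2\sigma$ leads to the other root $-2\sigma$.

(f) The condition $|\lambda|<1$ in Theorem 2.6 is necessary: for $F=\Phi_1$ and $x_0\in\mathcal D$ we have $x_n=\lambda^{n-1}x_1$. For $m=2$, formulas (2.2) give

$$\lambda(1)=\frac{51(10b_1+47)}{4096(b_1+3)}.\tag{2.12}$$

Thus $|\lambda(1)|<1$ exactly when $b_1\notin[-\frac{14685}{4606},-\frac{9891}{3586}]\approx[-3.188,-2.758]$. The ratio tends to $0$ as $b_1\to-47/10$. That value itself is not covered by Theorem 2.6.

(g) For $\sigma>0$, Theorem 2.1 applies to the tail of each convergent sequence above, so the convergence is ultimately superlinear. We have not computed numerical values for the uniform constants in Theorems 2.5 and 2.7.

## 3. Numerical examples

The numbers below are evaluations of the formulas of Section 2.

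**Example 3.1.** For the integral equation in [1, Example 3.2], the majorants are $w_0(t)=7.5t$ and $w(t)=15t$, and the radius found there is $0.02222$. Take $\bar w(t)=7.5t$, $\bar v(t)=1+3.75t$ and $b_1=-3/5$. The functions in (A₄) are increasing, and at $t=0.03$,

$$a=p=0.225,\qquad q_1\approx0.527,\qquad q_2\approx0.685,\qquad q_3\approx0.899.$$

So Theorem 2.1 applies with $r=0.03$.

**Example 3.2.** Consider the Kirchhoff problem

$$-\Big(1+\int_0^1x'(t)^2dt\Big)x''=\nu x,\qquad x(0)=x(1)=0,\qquad0\le\nu\le\pi^2.$$

Let $\mathcal E_1=\mathcal E_2=H_0^1(0,1)$, with $\|x\|^2=\int_0^1x'^2$, and let $\mathcal G$ be the Green operator of $-d^2/dt^2$. The problem becomes

$$F(x)=(I-\nu\mathcal G)x+\|x\|^2x=0,\qquad x_*=0.$$

Let $P$ be the orthogonal projection onto $\sin\pi t$, and put

$$\sigma=1-\nu/\pi^2,\qquad T=(I-\nu\mathcal G)Q+P,\qquad H(h)=\|h\|^2Ph.$$

Since $\|T^{-1}\|\le4/3$, conditions (B) and (2.6) hold with $m=3$, $L=4$, $\rho=1$ and $w_0(t)=4t^2$. For each $b_1\in[-\frac35,-\frac13]$, Theorem 2.5 gives one convergence ball for all $\nu\in[0,\pi^2]$.

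In contrast, any function in the center condition (A₂) is at least $3t^2/\sigma$. So the radius of [1] is at most $\sqrt{\sigma/3}$, and that result does not apply at $\nu=\pi^2$.

**Example 3.3.** Let $\mathcal E_1=\mathcal E_2=\mathbb R^3$ with the maximum norm, $\Omega=S(0,1)$, $x_*=0$, and

$$F(t_1,t_2,t_3)=\Big(e^{t_1}-1-(1-\sigma)t_1+t_2t_3,\ \ t_2+\frac{e-1}2t_2^2+t_1^2,\ \ t_3\Big).$$

Take $T=I$, let $P$ be the projection onto the first coordinate, and put

$$H(t_1,t_2,t_3)=(t_1^2/2+t_2t_3,0,0),\qquad\phi=(1,0,0),\qquad w_0(t)=(e+1)t.$$

Conditions (B) hold for every $\sigma\ge0$. The radius of [1] is at most $\ln(1+\sigma)$. For each $b_1\in(-1,3]$, Theorem 2.7 gives one convergence cone for all $\sigma\ge0$.

For $\sigma=0$, Theorem 2.6 and Lemma 2.3(d) give convergence from sufficiently small starting points along almost every ray, with the ratios in Table 1. Two Newton steps use the same numbers of evaluations of $F$ and $F'$ as one step of (1.2), and have ratio $1/4$ at a fold [5, 12].

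**Table 1.** The asymptotic error ratio (2.12)

| $b_1$ | $-3/5$ | $0$ | $3$ | $-5$ |
|---|---|---|---|---|
| $\lambda(1)$ | 0.2127 | 0.1951 | 0.1598 | 0.0187 |

## References

[1] I. K. Argyros and S. George, *Highly efficient solvers for nonlinear equations in Banach space*, Appl. Math. (Warsaw), published online 2020, DOI 10.4064/am2392-1-2020.

[2] I. K. Argyros and S. George, *Ball analysis for an efficient sixth convergence order-scheme under weaker conditions*, Adv. Theory Nonlinear Anal. Appl. 5 (2021), 445–453.

[3] I. Bate, K. Senapati, S. George, M. Muniyasamy and C. Godavarma, *Jarratt-type methods and their convergence analysis without using Taylor expansion*, Appl. Math. Comput. 487 (2025), art. 129112.

[4] R. Behl, Í. Sarría, R. González and Á. A. Magreñán, *Highly efficient family of iterative methods for solving nonlinear models*, J. Comput. Appl. Math. 346 (2019), 110–132.

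[5] D. W. Decker and C. T. Kelley, *Newton's method at singular points. I*, SIAM J. Numer. Anal. 17 (1980), 66–70.

[6] D. W. Decker and C. T. Kelley, *Expanded convergence domains for Newton's method at nearly singular roots*, SIAM J. Sci. Statist. Comput. 6 (1985), 951–966.

[7] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal. 16 (1979), 1–10.

[8] A. O. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math. 35 (1980), 95–111.

[9] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, *Critical solutions of nonlinear equations: local attraction for Newton-type methods*, Math. Program. 167 (2018), 355–379.

[10] C. T. Kelley, *A Shamanskii-like acceleration scheme for nonlinear equations at singular roots*, Math. Comp. 47 (1986), 609–623.

[11] F. Mannel, *On the convergence of Broyden's method and some accelerated schemes for singular problems*, arXiv:2111.12393.

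[12] G. W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal. 15 (1978), 993–996.

[13] S. Regmi, C. I. Argyros, I. K. Argyros and S. George, *Extended convergence of a sixth order scheme for solving equations under ω-continuity conditions*, Moroccan J. Pure Appl. Anal. 8 (2022), 92–101.
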